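# Finite Teams of On-line Algorithms for Vector Covering and Vector Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vector covering, vectors from $[0,1]^d$ are grouped into as many bins as possible whose sums reach one in every coordinate. No single on-line algorithm has an asymptotic worst case ratio above $2/(2d+1)$. We study *teams*: finitely many deterministic on-line algorithms, fixed in advance, of which the best in hindsight counts. In every dimension, finite teams come arbitrarily close to the ratio $1/2$, which is best possible even for $d=1$. A team of $O(d\log d)$ members achieves ratio $\Omega(1/\log d)$. For fixed $0<\gamma<1$, even $2^{2^{d^{1-\gamma}}}$ members improve on this by at most a constant factor.

The ratio $1/2$ comes from a general theorem on on-line Pareto sets. Suppose that at every step one of $r$ non-negative reward vectors in $\mathbb R^d$ has to be chosen, and that rewards add up. There is a team, depending only on $d$, $r$ and $\varepsilon$, such that every off-line solution of every input is matched by some member up to a factor $1-\varepsilon$ in all coordinates simultaneously. There is no additive error, and neither the rewards nor the length of the input need be bounded. The results concern information, and we make no claims about running time.

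**Keywords.** On-line algorithm, vector covering, Pareto set, advice complexity, fair allocation.

## 1 Introduction

**Problem statement.** An instance of *vector covering* is a list $X$ of items in $[0,1]^d$ that have to be put into bins. A bin is *covered* if the sum of its items is at least one in every coordinate. The largest possible number of covered bins is denoted by $\mathrm{OPT}(X)$.

Alon, Azar, Csirik, Epstein, Sevastianov, Vestjens and Woeginger [2] attacked this problem through *vector partitioning*. There the items are split into $d$ parts, and the $i$-th part is measured by its $i$-th coordinate. Equivalently, goods are allocated to $d$ agents with additive valuations.

We work with the more general *vector selection* problem. Step $t$ offers a *menu* of $r$ vectors $y^{t,1},\dots,y^{t,r}\in\mathbb R_{\ge0}^d$. A *solution* $\sigma$ picks one option per step, and its *value* is the vector $\sum_t y^{t,\sigma(t)}$. A *fractional* solution picks a convex combination of the options. Vector partitioning is the case $r=d$ in which option $i$ is zero outside coordinate $i$.

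**Teams of on-line algorithms.** An on-line algorithm takes each decision irrevocably and knows nothing about later steps, not even their number. A *team* $\mathcal A$ is a finite set of deterministic on-line algorithms, each of which builds its own solution. Thus a team of size $2^b$ is the same thing as one algorithm with $b$ bits of advice. The size of a team may not depend on the input.

For vector covering, let $\mathcal A(X)$ be the largest number of bins covered by a member. The *worst case ratio* of the team is
$$R_{\mathcal A}=\liminf_{k\to\infty}\ \min\{\mathcal A(X)/k \mid \mathrm{OPT}(X)=k\}.$$
We write $R(d,M)$ for the supremum of $R_{\mathcal A}$ over teams of at most $M$ members in dimension $d$.

**Known results.** Csirik and Totik [6] showed that $R(1,1)=1/2$. For $d\ge2$, Alon et al. [2] proved
$$\frac1{2d}\le R(d,1)\le\frac2{2d+1},$$
where the upper bound holds for randomized algorithms as well. They also gave an off-line algorithm with ratio $\Omega(1/\log d)$. Boyar, Favrholdt, Kamali and Larsen [4] showed for $d=1$ that $o(\log\log n)$ bits of advice do not yield a ratio above $1/2$ on lists of $n$ items. We know of no earlier positive result on teams for vector covering with $d\ge 2$.

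For partitioning vectors from $[0,1]^d$, the algorithm of [2] gives every part almost a $1/d$ share of its coordinate, up to an additive constant. The factor $1/d$ is optimal for maximizing the smallest part (Kawase and Sumita [14]). With unbounded entries, one deterministic algorithm cannot even approximate proportionality up to one good within a factor depending only on $d$ (Du and Sun [7]).

Better bounds are known when numerical information about the future is supplied, such as the total of every coordinate [3]. The closest result to ours is due to Cohen and Panigrahi [5]. For fractional partitioning, they obtain ratio $1-\varepsilon$ for any monotone homogeneous objective from one real parameter per agent. These parameters depend on the relative scales of the agents' values, so they do not come from a finite set fixed in advance.

**New results.** We prove the following.

1. For all $d,r,\varepsilon$ there is a team for vector selection such that, for every input and every solution of value $u$, some member has value at least $(1-\varepsilon)u$. Its size is $(2r)^{(d/\varepsilon)^{O(1)}}$.
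2. For fractional solutions and algorithms, $(d/\varepsilon)^{O(d)}$ members suffice, regardless of $r$. For $d\ge2$ and $\varepsilon\le1/3$ this is optimal up to the constant in the exponent.
3. For all $d,\varepsilon$ there is a team that covers at least $(1-\varepsilon)\lfloor \mathrm{OPT}(X)/2\rfloor$ bins on every list. Hence $\sup_M R(d,M)=1/2$ in every dimension.
4. For $d\ge2$, a team of $d\lceil\log 8d\rceil$ members has ratio $\Omega(1/\log d)$.
5. For fixed $0<\gamma<1$, every team of at most $2^{2^{d^{1-\gamma}}}$ members has ratio $O(1/\log d)$. A fixed positive ratio requires $2^{2^{\Omega(d)}}$ members.

Result (1) says that the information an on-line algorithm lacks is bounded independently of the input. One and the same team is $(1-\varepsilon)$-optimal for every non-decreasing objective that is homogeneous of degree one. This includes max-min allocation and Nash welfare with indivisible goods. Since the members do not know when the input ends, the guarantee holds after every step.

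Results (3)–(5) exhibit three levels for vector covering. The ratio is of order $1/d$ for one algorithm. It is of order $1/\log d$ from nearly linear up to nearly doubly exponential team sizes, and it tends to $1/2$ in the limit.

**Other related results.** Parallel on-line solutions have been studied for independent sets [12] and for bin packing [8]. Albers and Hellwig [1] obtained ratio $1+\varepsilon$ for the makespan on identical machines with a number of schedules independent of the number of jobs. They track one unknown quantity by geometrically growing guesses. Our difficulty is that $d$ quantities grow at unrelated speeds, and a wrong guess for one of them wastes items that another one needs.

Approximate Pareto sets go back to Papadimitriou and Yannakakis [17], whose general size bound depends on the bit length of the values. Small off-line portfolios for classes of norms are studied in [10].

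**Organization of the paper.** Section 2 fixes notation. Section 3 solves a prediction problem that lets a team deal with unknown scales. Section 4 applies it to fractional solutions, and Section 5 applies it again to prove Result (1). Sections 6 and 7 construct the two teams for vector covering. Section 8 contains the lower bounds, and Section 9 lists open questions.

## 2 Notation

We write $[n]=\{1,\dots,n\}$ and denote the all-ones vector by $\vec 1$. Inequalities between vectors are meant coordinatewise. The logarithm $\log$ is binary, and $0<\varepsilon\le1/2$ throughout.

For a sequence of $n$ menus, let $x^t_i=\max_a y^{t,a}_i$. In covering and partitioning, $x^t$ is the $t$-th item itself. For $U\subseteq[n]$ put $x(U)=\sum_{t\in U}x^t$. Let $D_i(t)=x_i([t])$ and $D_i=D_i(n)$. For a covering instance, $q(X)=\min_iD_i$ is an upper bound on $\mathrm{OPT}(X)$.

## 3 An Auxiliary Problem: Recognizing Last Signals

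There are $s$ signals. Step $t$ reveals the set $\Sigma_t\subseteq[s]$ of signals that occur at this step, together with a weight $x^t\in\mathbb R_{\ge0}^d$. For every signal $b$ that occurs at all, let $\tau_b$ be the step of its last occurrence. Let $T$ be the set of these steps, and let $F_t=\{b\mid\tau_b\le t\}$.

A *predictor* is a deterministic on-line algorithm that sees step $t$ and then outputs a guess $S_t$ for $F_t$. Its *error set* is $E=\{t\mid S_t\ne F_t\}$.

**Theorem 3.1** *Let $0<\eta<1$ and $K=\lceil d/\eta\rceil$. There is a team of at most $((s+1)K)^s$ predictors such that on every input some member satisfies*
$$E\cap T=\emptyset\qquad\text{and}\qquad x(E)\le\eta\,x([n]\setminus T).$$

**Proof.** We order the signals by their last occurrences, as in the latest appearance record of automata theory [11]. A predictor is specified by a sequence of disjoint non-empty sets $B_1,\dots,B_p\subseteq[s]$ and by numbers $k_1,\dots,k_p\in[K]$. There are at most $((s+1)K)^s$ choices.

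We say that level $j$ *rings* at step $t$ if $\Sigma_t\cap B_j\neq\emptyset$. Level $j$ stores a label $c_j\in\{0,\dots,K\}$ and load vectors $L_{j,1},\dots,L_{j,K}\in\mathbb R^d$. All of these are initially zero. At step $t$, the predictor performs (S1) or (S2) for every level $j$, and then (S3).

> (S1) If $j\ge2$ and level $j-1$ rings, reset $c_j$ and all loads of level $j$ to zero.
>
> (S2) Otherwise do the following. If level $j$ rings, let $c_j$ be the smallest $c\in[K]$ with
> $$L_{j,c}\le\frac dK\sum_{c'=1}^K L_{j,c'}.\tag{1}$$
> Then, whether or not level $j$ rings, add $x^t$ to $L_{j,c_j}$ if $c_j\ne0$.
>
> (S3) Output $B_1\cup\dots\cup B_h$, where $h\ge 0$ is largest such that $c_j=k_j$ for all $j\le h$.

In each coordinate, fewer than $K/d$ values of $c$ violate (1). Hence a suitable $c$ exists. Note that the labels and loads do not depend on $k_1,\dots,k_p$.

Now fix an input. Write $T=\{t_1<\dots<t_p\}$ and $t_0=0$, and take $B_j=\{b\mid\tau_b=t_j\}$. Then level $j$ rings for the last time at $t_j$. Rule (S2) gives it a non-zero label at that step, and this label never changes again. Take it as $k_j$.

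For $t\ge t_p$ the output is correct. For $t_{j-1}\le t<t_j$, the first $j-1$ levels carry their final labels. So the output is wrong only if $c_j=k_j$. This does not happen at $t=t_{j-1}$, where $c_j$ has just been reset. Thus $E\cap T=\emptyset$.

The weight of every error strictly between $t_{j-1}$ and $t_j$ is added to $L_{j,k_j}$. No reset of level $j$ occurs in this interval, and just before $t_j$ its loads contain only weights from this interval. By (1), these errors carry at most a $d/K\le\eta$ fraction of the weight of the interval, in every coordinate. Summing over $j$ finishes the proof. ∎

## 4 On-line Pareto Sets for Fractional Solutions

We first show that on a bounded scale, finitely many price vectors suffice to approach every solution greedily. Steering an allocation by one parameter per coordinate is the idea of [5]. We use random perturbations, as in [13], to make the greedy choice stable.

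**Lemma 4.1** *Let $0<\eta<1$, and let $Z\subseteq[0,W]^d$ be a polytope with $W_i:=\max_{z\in Z}z_i\ge1$ for all $i$. Let $z(\lambda)$ maximize $\lambda\cdot z$ over $Z$, and let $\omega$ be uniform on $[0,\varepsilon]^d$. For every $v\in Z$ there is a point $\nu$ in*
$$\mathcal G=\frac{\varepsilon\eta}{d}\,\mathbb Z^d\cap[0,\ln(2dW/\varepsilon)]^d$$
*such that $\mathbb E\,z_i(e^{\nu+\omega})\ge(1-2\varepsilon)v_i-\eta W_i$ for all $i$. The exponential is taken coordinatewise.*

**Proof.** The function $h(\lambda)=\max_{z\in Z}\lambda\cdot z$ is Lipschitz. Outside finitely many hyperplanes the maximizer is unique and equals the gradient of $h$. With coordinatewise products, define
$$\Psi(\lambda)=\mathbb E\,h(\lambda e^{\omega})-(1-\varepsilon)\,\lambda\cdot v\qquad(\lambda\ge\vec1).$$
Since $h(\lambda e^\omega)\ge h(\lambda)\ge\lambda\cdot v$, we have $\Psi(\lambda)\ge\varepsilon h(\lambda)\ge\varepsilon\max_i\lambda_i$. Moreover $\Psi(\vec1)\le e^\varepsilon dW\le2dW$. Hence $\Psi$ has a minimizer $\lambda\in[1,2dW/\varepsilon]^d$.

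Increasing $\lambda_i$ is feasible, so the $i$-th right derivative at the minimizer is non-negative. By dominated convergence this reads
$$\mathbb E\,[e^{\omega_i}z_i(\lambda e^\omega)]\ge(1-\varepsilon)v_i.$$
Therefore $\mathbb E\,z_i(\lambda e^\omega)\ge e^{-\varepsilon}(1-\varepsilon)v_i\ge(1-2\varepsilon)v_i$.

Round $\ln\lambda$ down to a point $\nu\in\mathcal G$. The vectors $\ln\lambda+\omega$ and $\nu+\omega$ are uniform on cubes of side $\varepsilon$ that are shifted by at most $\varepsilon\eta/d$ in each direction. Their total variation distance is at most $\eta$. So the expectation of $z_i$ changes by at most $\eta W_i$. ∎

**Theorem 4.2** *For every $d$ and $\varepsilon$ there are a constant $C=(d/\varepsilon)^{O(1)}$ and two teams of size $(d/\varepsilon)^{O(d)}$, one fractional and one integral, with the following property. For every input and every fractional solution of value $u$,*

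*(a) some member of the fractional team has value at least $(1-\varepsilon)u$;*

*(b) some member of the integral team has value at least $(1-\varepsilon)u_i-C\max_tx^t_i$ in every coordinate $i$.*

**Proof.** It suffices to obtain $1-3\varepsilon$ in place of $1-\varepsilon$. Put
$$\eta=\frac{\varepsilon}{8d},\qquad H=\frac1\eta,\qquad C=d^3H^4.$$
In (a), a coordinate with $D_i=0$ can be ignored. In (b), the same holds for a coordinate with $D_i\le C\max_tx_i^t$, because $u_i\le D_i$. We build a team for each of the $2^d$ possible sets of remaining coordinates and take the union. So we may assume $D_i>0$ for all $i$, and in (b) also $x_i^t\le D_i/C$ for all $i$ and $t$.

A member is specified by three things: parities $o\in\{0,1\}^d$, a point $\nu$ of the grid in Lemma 4.1 with $W=H^2$, and a predictor from Theorem 3.1 with $s=d$. This gives $(d/\varepsilon)^{O(d)}$ members. At step $t$ the member proceeds as follows.

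> (S0) Let $g_i(t)$ be the largest number $H^j\le D_i(t)$ with $j\in\mathbb Z$ and $j\equiv o_i \pmod 2$. If $D_i(t)=0$, let $g_i(t)=0$. Signal $i$ occurs if $g_i(t)>g_i(t-1)$. Pass the signals and $x^t$ to the predictor, and obtain $S_t$.
>
> (S1) Define the *context* $\kappa$ by $\kappa_i=g_i(t)$ for $i\in S_t$ and $\kappa_i=0$ otherwise. Put $\hat y^{t,a}_i=y^{t,a}_i/\kappa_i$ if $\kappa_i>0$, and $\hat y_i^{t,a}=0$ otherwise.
>
> (S2) Output the following distribution $p^t$ as a convex combination. With probability $1-\varepsilon$, draw $\omega$ and take the first option that maximizes $e^{\nu+\omega}\cdot\hat y^{t,a}$. For every $i$, with probability $\varepsilon/d$, take the first option that attains $x^t_i$.

*Choice of the member.* Choose $o_i$ such that $G_i=g_i(n)$ satisfies $H\le D_i/G_i<H^2$. From step $\tau_i$ on we have $g_i(t)=G_i$, and
$$D_i(\tau_i-1)<G_i\le\eta D_i.\tag{2}$$
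Choose the predictor according to Theorem 3.1, so that $x_i(E)\le\eta D_i$.

Define ideal menus by $\tilde y^{t,a}_i=y_i^{t,a}/G_i$ for $t\ge\tau_i$, and $\tilde y_i^{t,a}=0$ for $t<\tau_i$. For $t\notin E$ they coincide with the menus in (S1). Let $Z$ be the polytope of values of fractional solutions for the ideal menus. By (2), $1\le W_i\le D_i/G_i\le H^2$. The given solution yields a point $v\in Z$ with $G_iv_i\ge u_i-\eta D_i$. Choose $\nu$ for this $v$ by Lemma 4.1.

*Proof of (a).* Maximizing a linear function over every menu separately maximizes it over $Z$. So the greedy rule of (S2), applied to the ideal menus, collects in coordinate $i$ on the steps $t\ge\tau_i$ an expected reward of
$$G_i\,\mathbb E\,z_i(e^{\nu+\omega})\ge(1-2\varepsilon)u_i-2\eta D_i.$$
Let $U_i=\{t\ge\tau_i\}\setminus E$. Restricting to $U_i$ loses at most another $\eta D_i$. The second rule of (S2) contributes on $U_i$ at least
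$$\frac\varepsilon d\,x_i(U_i)\ge 8\eta(1-2\eta)D_i\ge4\eta D_i.$$
Altogether,
$$\sum_{t\in U_i}\sum_a p^t_a\,y^{t,a}_i\ \ge\ (1-3\varepsilon)u_i+\eta D_i.\tag{3}$$

*Proof of (b).* We round by greedy Euclidean balancing [19], separately for every context. The member keeps an error vector $f_\kappa$, initially zero, for every context $\kappa$ that it meets. At a step with context $\kappa$, it chooses the option $a$ that minimizes the Euclidean norm of
$$f_\kappa+\hat y^{t,a}-\sum_{a'}p^t_{a'}\,\hat y^{t,a'},$$
and stores this vector as the new $f_\kappa$. Averaging over $a$ according to $p^t$ shows that $\|f_\kappa\|^2$ grows by at most $\sum_{j:\kappa_j>0}(x_j^t/\kappa_j)^2$.

Fix $i$. At a step $t\in U_i$, the context equals $G_j$ for $j\in F_t$ and is zero elsewhere. The sets $F_t$ form a chain and contain $i$, so at most $d$ contexts occur on $U_i$. Each of them may also occur at other steps, but in any case it ends with
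$$\|f_\kappa\|^2\le\sum_{j=1}^d\sum_{t=1}^n\Big(\frac{x_j^t}{G_j}\Big)^2\le\sum_{j=1}^d\frac{D_j^2}{CG_j^2}\le\frac{dH^4}{C}=\frac1{d^2}.$$
Consider all steps that have one of these contexts. On them, the integral reward in coordinate $i$ is below the fractional one by at most $d\cdot G_i/d\le\eta D_i$. These steps include $U_i$, and rewards are non-negative. So (3) gives an integral value of at least $(1-3\varepsilon)u_i$. ∎

## 5 On-line Pareto Sets without an Additive Term

The additive term in Theorem 4.2(b) matters when a few steps carry most of a coordinate. We remove it by using Theorem 3.1 again, this time to recognize such steps on arrival.

**Theorem 5.1** *For all $d,r,\varepsilon$ there is a team of $(2r)^{(d/\varepsilon)^{O(1)}}$ integral algorithms for vector selection with the following property. For every input and every integral solution $\sigma$ of value $u$, some member has value at least $(1-\varepsilon)u$.*

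**Proof.** It suffices to obtain the factor $(1-\varepsilon)^3$. Take $C$ from Theorem 4.2 and put
$$J=\lceil C/\varepsilon\rceil,\qquad k=\lceil d^2J/\varepsilon\rceil+dJ,\qquad\eta=\frac\varepsilon{2d}.$$

For every coordinate $i$ we keep $k$ registers, which hold the steps with the largest values $x_i^t$ seen so far. A new step is written into an empty register of $i$ if there is one. Otherwise it overwrites a stored step of smallest value, provided that its own value is strictly larger.

Each of the $s=dk$ registers is a signal, which occurs whenever the register is written. Thus register $b$ finally holds $\tau_b$, and $T$ is the set of steps that are stored at the end.

A member is specified by a predictor from Theorem 3.1, a map $\varphi:[s]\to[r]$, and a member $A$ of the integral team of Theorem 4.2. As $s=(d/\varepsilon)^{O(1)}$, the team has the stated size. The member treats step $t$ as follows.

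> If $S_t\cap\Sigma_t\ne\emptyset$, choose option $\varphi(\min(S_t\cap\Sigma_t))$. Otherwise hand the menu to $A$ and copy its choice.

Choose the predictor according to Theorem 3.1. We have $F_t\cap\Sigma_t=\{b\mid\tau_b=t\}$ and $E\cap T=\emptyset$. So by choosing $\varphi$ we can prescribe arbitrary options on $T$. Moreover, the set $U$ of steps handed to $A$ satisfies
$$[n]\setminus(T\cup E)\subseteq U\subseteq[n]\setminus T,$$
and it depends on neither $\varphi$ nor $A$. If $n\le k$, then $T=[n]$ and we reproduce $\sigma$ exactly. Assume from now on that $n>k$, so that all registers are full.

Write $u=h+\ell$, where $h$ is the reward of $\sigma$ on $T$. Let $m_i=\max_{t\notin T}x_i^t$, with $m_i=0$ if $T=[n]$.

*The steps in $T$.* Call a step $t$ *precious* if $y_i^{t,\sigma(t)}>\varepsilon u_i/(dJ)$ for some $i$. There are at most $d^2J/\varepsilon$ precious steps. So the registers of each coordinate hold at least $dJ$ steps that are not precious. For $i=1,\dots,d$ in turn, pick $J$ such steps from the registers of $i$ that have not been picked before. On these steps prescribe an option that attains $x_i^t$. On the rest of $T$ prescribe the options of $\sigma$.

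Let $h'$ be the resulting reward on $T$. We changed at most $dJ$ steps, none of them precious. Every step picked for $i$ has $x_i^t\ge m_i$. Hence
$$h'_i\ge h_i-\varepsilon u_i\qquad\text{and}\qquad h_i'\ge Jm_i.\tag{4}$$

*The other steps.* Put $\Delta_i=x_i([n]\setminus T)$. Consider the fractional solution on $U$ that gives weight $1-\varepsilon$ to the option of $\sigma$ and, for each $i$, weight $\varepsilon/d$ to an option attaining $x^t_i$. Since $x_i(E)\le\eta\Delta_i$, its value in coordinate $i$ is at least
$$(1-\varepsilon)(\ell_i-\eta\Delta_i)+2\eta(1-\eta)\Delta_i\ge(1-\varepsilon)\ell_i.$$
By Theorem 4.2(b), some $A$ collects at least $(1-\varepsilon)^2\ell_i-Cm_i$ on $U$, for every $i$. By (4), $Cm_i\le\varepsilon h_i'$. So the total reward in coordinate $i$ is at least
$$(1-\varepsilon)h_i'+(1-\varepsilon)^2\ell_i\ \ge\ (1-\varepsilon)^2(h'_i+\ell_i)\ \ge\ (1-\varepsilon)^3u_i.\qquad∎$$

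The dependence on $r$ cannot be dropped. For $\varepsilon<1/2$, the single menu $\{(2^a,2^{-a})\mid a\in[r]\}$ already requires $r$ members.

The theorem can also be read as a statement about one algorithm. In vector partitioning, label every item with the tuple of decisions that the members take on it. This sorts the items irrevocably into a number of piles that depends only on $d$ and $\varepsilon$. At any time, every allocation of the individual items can be matched up to a factor $1-\varepsilon$ by handing out whole piles.

## 6 Teams for Vector Covering with Worst Case Ratio Close to 1/2

Theorem 5.1 does not apply directly to covering, because the number of bins is unbounded. We use rounded patterns, as is customary since [9], to replace the bins by boundedly many types.

**Theorem 6.1** *For every $d$ and $\varepsilon$ there is a team of size $2^{(d/\varepsilon)^{O(d)}}$ that packs items into bins numbered $1,2,\dots$ and has the following property. On every list $X$, some member fills each of the first $\lceil(1-\varepsilon)\mathrm{OPT}(X)\rceil$ bins to at least $1-\varepsilon$ in every coordinate.*

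**Proof.** We assume $\varepsilon\le1/8$ and prove the statement with $4\varepsilon$ in place of $\varepsilon$. Let $m=\mathrm{OPT}(X)\ge1$.

*Types and patterns.* Let $k=\lceil d/\varepsilon\rceil$. A *direction* is a vector in $\{0,1/k,\dots,1\}^d$ whose largest entry is one. Let $\beta$ be $\varepsilon$ divided by the number of directions. For every direction $w$ we introduce the following types $\theta$, each with a vector $v_\theta$.

- For every power $\mu$ of $1-\varepsilon$ in $[\varepsilon\beta/2,1]$ there is a *large* type with $v_\theta=\mu w$. The *score* of an item $x$ for this type is $1$ if $x\ge v_\theta$, and $0$ otherwise.
- There is one *small* type with $v_\theta=\beta w$. The score of $x$ is the largest $\psi\in[0,\varepsilon]$ with $x\ge\psi v_\theta$.

The number of types is $G=(d/\varepsilon)^{O(d)}$. A set of items with total score at least one for $\theta$ has sum at least $v_\theta$.

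A *pattern* is a vector $P$ of non-negative integers, indexed by the types, such that
$$(1-3\varepsilon)\vec1\le\sum_\theta P_\theta v_\theta\le\vec1.\tag{5}$$
Its entries are at most $2/(\varepsilon\beta)$. A *template* is a non-empty sequence of at most $Q=\lceil(G+1)/\varepsilon\rceil$ patterns.

*The optimal solution.* In each of the $m$ covered bins, decrease entries until the sum is exactly $\vec1$. Let $x'\ne0$ be a decreased item and let $a=\|x'\|_\infty$. Round $x'/a$ down to a direction $w$, so that $x'-(a/k)\vec1\le aw\le x'$. The numbers $a$ in one bin sum to at most $d$. Hence the vectors $aw$ in one bin sum to a vector between $(1-\varepsilon)\vec1$ and $\vec1$.

If $a\ge\varepsilon\beta$, assign the item to a large type with direction $w$ and $(1-\varepsilon)a\le\mu\le a$, and give it credit $1$. Otherwise assign it to the small type of $w$ and give it credit $a/\beta$. The credit never exceeds the score of the original item.

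Let $P_\theta$ be the total credit for $\theta$ in the bin, rounded down. Rounding affects only the small types and costs at most $\varepsilon$ in every coordinate. Since $(1-\varepsilon)^2-\varepsilon\ge1-3\varepsilon$, the vector $P$ is a pattern.

Let $\bar P$ be the average of these $m$ patterns. We have found an assignment of items to types in which type $\theta$ has total score at least $m\bar P_\theta$. By Carathéodory's theorem, $\bar P$ is a convex combination $\sum_{j=0}^G\alpha_jP^{(j)}$ of patterns. Form the template with $\lfloor Q\alpha_j\rfloor$ copies of each $P^{(j)}$. Its length is at least $Q-(G+1)\ge(1-\varepsilon)Q$. The sum $N$ of its patterns satisfies $N\le Q\bar P$.

*The team for $m\ge2Q/\varepsilon$.* Assigning items to types, with scores as rewards, is a vector partitioning problem in dimension $G$. A member of our team is specified by a template and by a member of the team of Theorem 5.1 for this problem.

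It repeats the template periodically along the bins. A bin with pattern $P$ has $P_\theta$ *places* for type $\theta$. The items assigned to $\theta$ go to the first place for $\theta$ until their total score reaches one, then to the second place, and so on. Items of a type without places go to the first bin.

A finished place has score at most $1+\varepsilon$. So a total score $\psi$ finishes at least $(1-\varepsilon)\psi-1$ places. For the template above and a suitable member, every type $\theta$ receives score at least $(1-\varepsilon)mN_\theta/Q$. If $N_\theta\ge1$, it therefore finishes at least $N_\theta((1-\varepsilon)^2m/Q-1)$ places. Hence at least $(1-\varepsilon)^2m/Q-2$ initial periods are completely finished. They contain at least
$$(1-\varepsilon)^3m-2Q\ge(1-4\varepsilon)m$$
bins. By (5), each of these is filled to at least $1-3\varepsilon$.

*The team for $m<2Q/\varepsilon$.* Distributing items among $m$ bins is a vector selection problem with $m$ options and $dm$ coordinates. By Theorem 5.1, some member of a team fills all $m$ bins to at least $1-\varepsilon$. We add these teams for all $m<2Q/\varepsilon$.

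The logarithm of the total size is $(dG/\varepsilon)^{O(1)}=(d/\varepsilon)^{O(d)}$. ∎

**Theorem 6.2** *For every $d$ and $\varepsilon$ there is a team $\mathcal A$ of size $2^{(d/\varepsilon)^{O(d)}}$ such that*
$$\mathcal A(X)\ge(1-\varepsilon)\lfloor\mathrm{OPT}(X)/2\rfloor$$
*for every list $X$. Moreover, $\sup_MR(d,M)=1/2$ for every $d\ge1$.*

**Proof.** Use Theorem 6.1 with $\varepsilon/2$, and let every member treat bins $2j-1$ and $2j$ as one bin. Put $m=\mathrm{OPT}(X)$ and $m'=\lceil(1-\varepsilon/2)m\rceil$. Some member covers at least $\lfloor m'/2\rfloor$ bins. If $\varepsilon m<2$, then $m'=m$. Otherwise $\lfloor m'/2\rfloor\ge(m'-1)/2\ge(1-\varepsilon)m/2$.

By [4, Theorem 3.1], no algorithm for $d=1$ with $o(\log\log n)$ bits of advice has a ratio above $1/2$. In particular no finite team does. Items of the form $x\vec1$ transfer this bound to every dimension. ∎

## 7 A Small Team with Worst Case Ratio Ω(1/log d)

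The off-line algorithm of [2] derandomizes a random distribution of the items among about $q(X)/\ln d$ bins. For 0/1 vectors and known $q(X)$, this has been done on-line in [16]. We show that a small team can replace the knowledge of $q(X)$. We need a standard pessimistic estimator [18].

**Observation 7.1** *Consider $\nu$ counters that start at zero. Every step offers a probability distribution on finitely many actions, and an action adds an amount in $[0,1]$ to each counter. Let $\ell_j$ be the value of counter $j$, and let $\mu_j$ be the sum of its expected increments. A deterministic on-line choice of actions maintains*
$$\sum_j\exp(\mu_j/2-\ell_j)\le\nu.$$

**Proof.** A random variable $Y\in[0,1]$ satisfies $\mathbb E\,e^{-Y}\le1-\mathbb EY/2\le e^{-\mathbb EY/2}$. So at every step some action does not increase the sum. ∎

**Theorem 7.2** *For $d\ge2$ there is a team $\mathcal A$ of $d\lceil\log8d\rceil$ algorithms such that, for every list $X$,*
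$$\mathcal A(X)\ge\frac{q(X)}{128\ln(2ed)}-\frac12.$$

**Proof.** Put $b=\lceil\log 8d\rceil$ and $\Lambda=\ln(2ed)$. A member is specified by an offset $o\in\{0,\dots,b-1\}$ and a color $c\in[d]$.

The offset divides the positive reals into *ranges* $[2^{o+jb},2^{o+(j+1)b})$ with $j\in\mathbb Z$. A range is *occupied* at step $t$ if it contains some $D_i(t)$. At most $d$ ranges are occupied at a time. They carry distinct colors from $[d]$: in every step, vacated ranges first release their colors, and newly occupied ranges then take the smallest free ones. The member works as follows.

> (S1) Send the item to one of $d$ *reserves* or to the *main stream*. Use Observation 7.1 with probability $1/(2d)$ for each reserve and $1/2$ for the main stream. The $2d$ counters are coordinate $i$ of reserve $i$ and coordinate $i$ of the main stream, for $i\in[d]$.
>
> (S2) Reserve $i$ fills bins $1,2,\dots$ in order. It moves on when its own items cover coordinate $i$ of the current bin.
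>
> (S3) Whenever a range with lower end $L$ takes color $c$, put $N=\lfloor L/(4\Lambda)\rfloor$ and start a new run of Observation 7.1. This run distributes the main stream among the first $N$ bins. It uses the uniform distribution and $Nd$ counters, one per bin and coordinate. While color $c$ is free, or if $N=0$, the main stream goes to the first bin.

Assume $q(X)>0$. Let $L$ be the power of two with $q(X)/16<L\le q(X)/8$. Choose $o$ such that $I=[L,2^bL)$ is a range. It contains $q(X)$ and is therefore occupied at the end. Let $c$ be its final color, and let $\tau$ be the last step at which it took a color. It suffices to show that at least $N/2$ bins are covered. We may assume $N\ge1$, so that $L\ge4\Lambda$.

Suppose first that $D_i\notin I$. Then $D_i\ge8dL$, and reserve $i$ receives at least $D_i/(4d)-\Lambda\ge L$ in coordinate $i$. It spends less than two per bin. So it covers coordinate $i$ in at least $(L-1)/2\ge N$ initial bins.

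Now suppose that $D_i\in I$. Then $D_i(\tau-1)<L$, since otherwise $I$ would already have been occupied at step $\tau-1$. The main stream receives at least $D_i/4-\Lambda\ge2L-\Lambda$ in coordinate $i$. At least $L-\Lambda\ge L/2$ of this arrives from step $\tau$ on. So in the last run of (S3), every counter of coordinate $i$ has $\mu_j\ge L/(2N)\ge2\Lambda$.

If such a counter ends below one, it contributes more than $e^{\Lambda-1}=2d$ to a sum that is at most $Nd$. Hence at most $N/2$ of the first $N$ bins are left uncovered. ∎

Running a random member of a team and applying the randomized bound of [2, Theorem 5.2] gives $R(d,M)\le2M/(2d+1)$. So a ratio of order $1/\log d$ needs $\Omega(d/\log d)$ members. The $(1+o(1))\log d$ bits of advice in Theorem 7.2 are therefore asymptotically optimal.

## 8 Lower Bounds on the Size of Teams

We start with fractional vector partitioning. Consider a team with the property in Theorem 4.2(a), where $d\ge2$ and $\varepsilon\le1/3$.

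Our first inputs are of a familiar kind, with growing values and agents that drop out (compare [3, 14]). For a permutation $\pi$ of $[d]$, present $d$ items. Item $t$ has entry $0$ in the coordinates $\pi(1),\dots,\pi(t-1)$ and entry $12^t$ elsewhere. The off-line solution gives item $t$ to part $\pi(t)$.

Earlier items are worth at most $12^t/6$ to this part, and later items are worthless to it. So a successful member gives it at least a third of item $t$. The first $t$ items depend only on $\pi(1),\dots,\pi(t-1)$. Given these values, a fixed member can thus succeed for at most three values of $\pi(t)$. Hence it succeeds for at most $3^d$ permutations.

Next, present the single item $\vec1$. The off-line values form the probability simplex. A member that outputs $p$ succeeds only for points $u\le p/(1-\varepsilon)$. These lie in a reflected copy of the simplex scaled by $\varepsilon/(1-\varepsilon)$. Comparing volumes gives the second bound below.

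**Theorem 8.1** *For $d\ge2$ and $\varepsilon\le1/3$, a team for fractional vector partitioning with the property in Theorem 4.2(a) has at least*
$$\max\{d!/3^d,\ (1/\varepsilon-1)^{d-1}\}=(d/\varepsilon)^{\Omega(d)}$$
*members.* ∎

Vector covering needs far larger teams.

**Theorem 8.2** *Let $h\ge2$ be an integer and let $K=\lfloor\frac15\exp(d/(h2^h))\rfloor$. If $K\ge22h^3$ and $M<2^{K/(2h)}$, then $R(d,M)\le4/h$.*

**Proof.** We use sets $U_1,\dots,U_K,V_1,\dots,V_K\subseteq[d]$ that are $h$-independent [15]. This means that if we select at most $h$ of them and prescribe membership or non-membership for each, then some element of $[d]$ meets all prescriptions. Uniformly random sets fail to have this property with probability at most $(4K)^h\exp(-d/2^h)<1$. We identify sets with their 0/1 vectors.

The first phase of the input consists of $N$ copies of each of these $2K$ sets. The second phase depends on a permutation $\pi$ of $[K]$. For every $a\in[K]$, it consists of $N$ copies of $C_a=[d]\setminus(U_a\cup V_{\pi(a)})$. There are $3NK$ items, and $\mathrm{OPT}\ge NK$.

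We claim that a covered bin with at most $h$ items contains both $U_a$ and $V_{\pi(a)}$ for some $a$. Suppose not. For every $C_a$ in the bin, select one of $U_a,V_{\pi(a)}$ that is absent from the bin. By independence, some coordinate lies in all selected sets and in none of the first-phase sets of the bin. Every item of the bin is zero in this coordinate, a contradiction.

Fix a member of the team. Let $w(a,b)$ count its bins that, after the first phase, hold at most $h$ items including both $U_a$ and $V_b$. These numbers do not depend on $\pi$. They satisfy $w(a,b)\le N$ and $\sum_bw(a,b)\le hN$. At most $3NK/h$ bins end with more than $h$ items. So by the claim, the member covers at most
$$\frac{3NK}h+\sum_{a=1}^Kw(a,\pi(a))\tag{6}$$
bins.

Call a pair $(a,b)$ *heavy* if $w(a,b)\ge N/(2h)$. For every $a$ there are at most $2h^2$ heavy pairs $(a,b)$. Put $j=\lceil K/(2h)\rceil$. A uniformly random $\pi$ has at least $j$ heavy pairs $(a,\pi(a))$ with probability at most
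$$\binom Kj(2h^2)^j\,\frac{(K-j)!}{K!}=\frac{(2h^2)^j}{j!}\le\Big(\frac{4eh^3}{K}\Big)^j\le2^{-j}.$$
Since $M<2^j$, some $\pi$ has fewer than $K/(2h)$ heavy pairs for every member. For this $\pi$, the heavy pairs and the other pairs each contribute at most $NK/(2h)$ to (6). So no member covers more than $4NK/h$ bins. As $N$ is arbitrary, the theorem follows. ∎

**Corollary 8.3** *Fix $0<\gamma<1$ and $0<\rho<1/2$. The following hold as $d\to\infty$, with constants depending on $\gamma$ and $\rho$.*

*(a) If $d\lceil\log8d\rceil\le M\le2^{2^{d^{1-\gamma}}}$, then $R(d,M)=\Theta(1/\log d)$.*

*(b) The least $M$ with $R(d,M)\ge\rho$ satisfies $\Omega(d)\le\log\log M\le O(d\log d)$.*

**Proof.** For (a), use Theorem 7.2, and Theorem 8.2 with $h=\lfloor\frac\gamma2\log d\rfloor$. Here $d/(h2^h)\ge d^{1-\gamma/2}/h$, so both hypotheses hold for large $d$. For (b), use Theorem 6.2, and Theorem 8.2 with $h=\lfloor4/\rho\rfloor+1$. ∎

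## 9 Discussion

For a fixed number of additive non-negative rewards and a bounded number of options per step, finitely many on-line algorithms approximate everything that can be achieved off-line. For vector covering, finite teams remove the dependence of the ratio on the dimension. Several quantitative questions remain.

(Q1) What is the order of $R(d,M)$ in the two transitions that Corollary 8.3 leaves open? In particular, is it $\Theta(M/d)$ for $M\le d/\log d$, and does $\log\log M=O(d)$ suffice for a constant ratio?

(Q2) Fractional vector partitioning needs $\Theta(d\log(d/\varepsilon))$ bits of advice. For indivisible items our upper bound is only polynomial in $d/\varepsilon$. Is the polynomial dependence on $1/\varepsilon$ necessary?

(Q3) Does Theorem 5.1 extend to agents with monotone submodular valuations, with an absolute constant in place of $1-\varepsilon$?
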